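# EXACT CONDITIONS FOR CONSISTENCY IN NONPARAMETRIC TIME SERIES REGRESSION WITH ERGODIC REGRESSORS

Claude

*Autonomous unpublished manuscript*

## Summary

A regression function is to be estimated from stationary ergodic regressors, the errors being a stationary series independent of them. For any class of error spectra that contains white noise and is closed under adding it, we determine whether one estimator can be consistent for all such regressors and all errors with spectrum in the class. Convergence in probability, at continuity points or in average squared error, is attainable exactly when the number of non-negligible autocovariances among the first $T$ obeys a bound $o(T)$ common to the class. Almost sure convergence of the average squared error, for square-integrable regression functions, is attainable exactly when the spectra are absolutely continuous with respect to a common Hausdorff measure. If the regressors are known to be weakly mixing, a kernel estimator is strongly consistent at continuity points for all centred integrable ergodic errors.

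*Key words and phrases:* Time series regression, ergodic processes, universal consistency, necessary conditions, spectral measure, Hausdorff measure.

## 1. Introduction

Let $\{Z_t\}$ be a strictly stationary ergodic process in $R^q$. For $t=1,\dots,T$ we observe $Z_t$ and
$$Y_t=m(Z_t)+U_t ,$$
where $m$ is an unknown measurable function. We assume throughout

**A1.1** $\{U_t\}$ is strictly stationary and independent of $\{Z_t\}$, with $E|U_1|<\infty$ and $EU_1=0$.

Robinson ([13], Theorem 6.1) proved that the Nadaraya–Watson estimator converges in probability at a continuity point of $m$. He assumed density conditions and one of six combinations of mixing and bandwidth conditions, in which an extra assumption on the regressors buys a weaker one on the errors. We ask how far this exchange can go, for any estimator whatever.

An estimator is a sequence of functions $\hat m_T(z)$, jointly measurable in $z$ and the first $T$ observations. We consider three senses of consistency.

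**(P)** $\hat m_T(z)\to m(z)$ at each point $z$ of the support of $Z_1$ at which $m$ is continuous.

**(F)** $T^{-1}\sum_{t=1}^T\{\hat m_{t-1}(Z_t)-m(Z_t)\}^2\to0$ whenever $Em(Z_1)^2<\infty$.

**(I)** $\int_{[0,1]^q}(\hat m_T-m)^2dz\to0$ whenever $Em(Z_1)^2<\infty$ and $Z_1$ has a density on $[0,1]^q$ bounded below by a known $b\in(0,1]$.

Consistency is *weak* or *strong* according as the convergence is in probability or almost sure. "Mixing" and "weakly mixing" have their ergodic-theoretic meanings. Both are implied by the strong mixing condition of [13].

Our main results, Theorems 5.1 and 5.2, characterize the classes of error spectra that permit consistency for all ergodic regressors. They apply to classes that contain white noise and are closed under adding it. The table shows whether an estimator exists in three cases.

| Errors (finite variance) | Weak (P), (F), (I) | Strong (F), (I) |
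|---|---|---|
| All with a spectral density | yes | yes |
| All with autocovariances tending to zero | yes | no |
| All ergodic Gaussian | no | no |

At the other end of the exchange, weakly mixing regressors allow any ergodic errors. Strong consistency then holds in sense (P) under A1.1, and in sense (I) if the variance is finite (Theorems 3.2 and 4.2). No estimator serves at both ends (Theorem 6.1). We obtain no rates of convergence. For strong consistency in sense (P) with general ergodic regressors we obtain only a necessary condition.

The closest earlier result is that of Nobel [12], which builds on [1]: no regression estimator is weakly consistent for all ergodic $(Z_t,Y_t)$. It does not impose A1.1. Positive results under ergodicity have used a Lipschitz condition on $m$ [16], or tuning that depends on the unknown process [15]. Work on persistent errors has used independent or weakly dependent regressors [5], [6], [17]. Universal sequential prediction [2], [8] controls the loss in predicting $Y_t$, which does not identify $m$ when the errors are predictable. The related problem of testing independence is treated in [18], [19].

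## 2. Spectral conditions

Let $S$ be the circle of reals modulo one, with Lebesgue measure $\lambda$, and put $e(\theta)=\exp(2\pi i\theta)$. Errors of finite variance have a spectral measure $\sigma$, given by
$$\gamma(n)=EU_1U_{1+n}=\int_S e(n\theta)\,d\sigma(\theta).$$
Let $\mathcal C$ be a class of spectral measures. An estimator is consistent *over* $\mathcal C$ if it is consistent for all ergodic regressors and all errors satisfying A1.1 with $\sigma\in\mathcal C$.

Write $\sigma^*(k,r)$ for the supremum of $\sigma$ over unions of at most $k$ arcs of length at most $r$. A *gauge* is a continuous increasing function $\omega$ with $\omega(0)=0<\omega(r)$ for $r>0$. A Borel set is *$\omega$-null* if it can be covered by arcs $I_n$ with $\sum\omega(|I_n|)$ arbitrarily small, that is, if its Hausdorff $\omega$-measure is zero. Our conditions are as follows.

**A2.1** There are integers $1\le\nu_T\le T$, with $\nu_T\to\infty$ and $\nu_T/T\to0$, such that for every $\sigma\in\mathcal C$ and $\varepsilon>0$,
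$$\#\{0\le n<T:|\gamma(n)|>\varepsilon\}=o(\nu_T).$$

**A2.2** There are $r_k>0$ such that $\sigma^*(k,r_k)\to0$ for every $\sigma\in\mathcal C$.

**A2.3** There is a gauge $\omega$ such that every $\sigma\in\mathcal C$ vanishes on $\omega$-null sets.

**A2.4** $\lambda\in\mathcal C$, and $\sigma+\lambda\in\mathcal C$ for every $\sigma\in\mathcal C$.

The convergence in A2.1 and A2.2 need not be uniform in $\sigma$. Condition A2.4 is used only for necessity.

The class of all spectra with $\gamma(n)\to0$ satisfies A2.1. The class of all spectra with a density satisfies A2.3 with $\omega(r)=r$; it covers all linear processes of finite variance, however long their memory. A single spectrum without atoms satisfies A2.3, with $\omega$ dominating its modulus of continuity.

We need a form of the large sieve inequality, with the proof of [7].

**LEMMA 2.1.** *Divide $S$ into $\ell$ equal half-open arcs. If a measure $\sigma'$ gives mass at most $a$ to each, the $\ell\times\ell$ matrix $\Sigma'$ with entries $\int e((s-t)\theta)d\sigma'$ has operator norm at most $14a\ell$.*

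PROOF. Let $p(\theta)=\sum_1^\ell c_te(t\theta)$. On each arc $I$,
$$\sup_I|p|^2\le\ell\int_I|p|^2+2\int_I|pp'|.$$
Sum over the arcs and use $\|p'\|_2\le2\pi\ell\|p\|_2$. This gives $\int|p|^2d\sigma'\le a\ell(1+4\pi)\sum|c_t|^2$. ∎

Given $\sigma$, let $\Lambda(\ell,k)$ be the union of those of the $\ell$ arcs whose mass exceeds $\gamma(0)/k$. There are at most $k$ of them. Lemma 2.1 applies to the restriction of $\sigma$ to their complement, with $a=\gamma(0)/k$.

**LEMMA 2.2.** A2.2 *implies* A2.1.

PROOF. Let $k=k(T)\le T$ tend to infinity so slowly that $1/T\le r_k$ for large $T$. Let $\gamma'$ be the Fourier coefficients of $\sigma$ restricted to the complement of $\Lambda(T,k)$. Then $\sup_n|\gamma(n)-\gamma'(n)|\le\sigma^*(k,r_k)\to0$. Considering the first column of $\Sigma'$, we get
$$\sum_{0\le n<T}|\gamma'(n)|^2\le\|\Sigma'\|\gamma'(0)\le14T\gamma(0)^2/k .$$
The count in A2.1 is therefore $O(T/k)$, and $\nu_T=\lceil Tk^{-1/2}\rceil$ will serve. ∎

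## 3. Pointwise consistency

We introduce a kernel satisfying

**A3.1** $K$ is bounded, measurable and nonnegative, has compact support, and is bounded away from zero on the closed unit ball.

The Nadaraya–Watson estimator with bandwidth $h$ and sample size $n$ is $\sum_1^nw_tY_t$, where
$$w_t=K_t\Big/\sum_{s=1}^nK_s,\qquad K_t=K((Z_t-z)/h).$$

**THEOREM 3.1.** *Let* A3.1 *hold, and let $\nu_T\to\infty$ and $\nu_T/T\to0$. Take $n=T$, and let $h$ be $1/T$ plus the distance from $z$ to its $\nu_T$-th nearest neighbour among $Z_1,\dots,Z_T$. The estimator is weakly consistent in sense* (P)

(i) *over $\mathcal C$, if* A2.1 *holds with this $\nu_T$;*

(ii) *for all ergodic regressors and all mixing errors, with no moment condition beyond* A1.1.

PROOF. By the ergodic theorem each neighbourhood of $z$ is visited with positive limiting frequency. Hence $h\to0$ and $\sum w_tm(Z_t)\to m(z)$ almost surely. Also $\max w_t\le C/\nu_T$, with $C$ depending only on $K$. Therefore
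$$E\Big\{\Big(\sum w_tU_t\Big)^2\Bigm|Z\Big\}\le\varepsilon+2C\gamma(0)\nu_T^{-1}\#\{0\le n<T:|\gamma(n)|>\varepsilon\},$$
which proves (i).

Part (ii) is the argument of Blum and Hanson [3]. The centred truncation of $U_t$ at height $a$ has autocovariances tending to zero, so (i) applies to it. The remainder contributes at most $2E|U_1|I(|U_1|>a)$ in mean. Let $a\to\infty$. ∎

For weakly mixing regressors the bandwidth can be tied to the periodogram of the weights. Put $n_0=1$. Let $n_j$ be the least $n>n_{j-1}$ for which the weights with bandwidth $1/j$ are defined and satisfy
$$\sup_\theta\Big|\sum_{t=1}^n(w_t-1/n)e(t\theta)\Big|\le2^{-j}/n_{j-1}.\tag{3.1}$$
For $n_j\le T<n_{j+1}$, let $\hat m_T(z)$ use bandwidth $1/j$ and the first $n_j$ observations. For $T<n_1$ let it be zero.

**THEOREM 3.2.** *Under* A3.1 *this estimator is strongly consistent in sense* (P) *for all weakly mixing regressors and all ergodic errors satisfying* A1.1.

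PROOF. The uniform Wiener–Wintner theorem [4] states that if $\{Z_t\}$ is weakly mixing and $f$ is bounded with $Ef(Z_1)=0$, then $\sup_\theta|n^{-1}\sum_1^nf(Z_t)e(t\theta)|\to0$ almost surely. For a fixed bandwidth $EK_1>0$, so the left side of (3.1) tends to zero. Thus every $n_j$ is finite almost surely.

Now condition on $Z$. The weighted mean of the $m(Z_t)$ tends to $m(z)$, and the sample mean of the errors tends to zero. It remains to show that $\sum_1^{n_j}(w_t-1/n_j)U_t\to0$ almost surely. Split $U_t$ into three parts according as $|U_t|$ lies in $[0,n_{j-1}]$, $(n_{j-1},n_j]$ or $(n_j,\infty)$.

The first part is a stationary series bounded by $n_{j-1}$. By (3.1) its contribution has mean square at most $4^{-j}$. The contribution of the second has absolute mean at most $2E|U_1|I(n_{j-1}<|U_1|\le n_j)$, which is summable in $j$. The third vanishes for large $j$, because $\max_{t\le n}|U_t|/n\to0$ almost surely. ∎

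## 4. Consistency in squared error

We now drop continuity of $m$. Let $\mathcal P_1,\mathcal P_2,\dots$ be nested finite partitions that generate the Borel sets of $R^q$, and let $\mathcal P_j$ have $N_j$ cells. A *step function* is one that is constant on the cells of some $\mathcal P_j$. Step functions are dense in $L_2(\mu)$, where $\mu$ is the law of $Z_1$. For a sequence $v$ write $\|v\|_n^2=n^{-1}\sum_1^nv_t^2$.

We first show how to turn fitted values into a function, by a selection rule in the manner of [10].

**LEMMA 4.1.** *Suppose that the first $T$ observations yield an integer $n\le T$, tending to infinity almost surely, and values $\hat y_1,\dots,\hat y_n$ with $\|\hat y-m(Z)\|_n\to0$ in probability (almost surely). A rule depending only on $b$ converts them into an estimator satisfying* (I) *weakly (strongly).*

PROOF. Enumerate the step functions with rational values as $g_1,g_2,\dots$. Let $i_l$ be the least $i$, if any, with $\|g_i(Z)-\hat y\|_n<2^{-l}$. Let $J$ be the largest $j\le T$ such that $i_1,\dots,i_j$ exist and
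$$\|g_{i_l}-g_{i_{l+1}}\|\le3\cdot2^{-l}b^{-1/2}\qquad(l<j),$$
where $\|\cdot\|$ is the norm of $L_2[0,1]^q$. The estimator is $g_{i_J}$, or zero if $i_1$ does not exist.

Fix $j$, and choose $i^*$ with $\|g_{i^*}-m\|_{L_2(\mu)}<2^{-j-1}$. Consider the event that, for all $i\le i^*$, the quantities $\|g_i(Z)-\hat y\|_n$ and $\|g_i-m\|_{L_2(\mu)}$ differ by less than $2^{-j-1}$. By the ergodic theorem it holds with probability tending to one (eventually, almost surely).

On this event $i_l\le i^*$ and $\|g_{i_l}-m\|\le2^{1-l}b^{-1/2}$ for $l\le j$. Hence $J\ge j$ when $T\ge j$, and $\|g_{i_J}-m\|\le8\cdot2^{-j}b^{-1/2}$. ∎

Put $k_j=j^2N_j$. Under A2.2 choose integers $\ell_j\ge1/r_{k_j}$. Under A2.3 choose them so that $\sum k_j\omega(1/\ell_j)<\infty$. In either case take integers $T_j\ge k_j\ell_j$ with $T_{j+1}\ge2T_j$.

For $T_j\le T<T_{j+1}$, let $\hat m_T(z)$ be the mean of those $Y_t$, $t\le T$, for which $Z_t$ shares a cell of $\mathcal P_j$ with $z$. Put $\hat m_T(z)=0$ if there are fewer than $j\ell_j$ of them, or if $T<T_1$.

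**THEOREM 4.1.** *This estimator is consistent over $\mathcal C$ in sense* (F), *weakly under* A2.2 *and strongly under* A2.3. *Lemma 4.1 converts it into an estimator with the same properties in sense* (I).

PROOF. Write $\hat m_{t-1}(Z_t)=(RY)_t$, where $R$ is linear and depends only on $Z$. Call $(T_j,T_{j+1}]$ the $j$-th epoch. Cut the positive integers into blocks of length $\ell_j$. Let $\Pi_{ji}$ act on the $i$-th block by averaging over times at which $Z_t$ lies in the same cell of $\mathcal P_j$. It is an orthogonal projection of rank at most $N_j$.

For any sequence $v$ and any $n$ in the $j$-th epoch, with $|\cdot|$ the Euclidean norm,
$$\sum_{T_j<t\le n}(Rv)_t^2\le4n\|v\|_n^2,\tag{4.1}$$
$$\sum_{T_j<t\le n}(Rv)_t^2\le8\sum_{i\le n/\ell_j}|\Pi_{ji}v|^2+2j^{-2}n\|v\|_n^2.\tag{4.2}$$
The first is Hardy's inequality $\sum_r(r^{-1}\sum_{s\le r}a_s)^2\le4\sum a_s^2$, applied to the successive visits to each cell.

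For the second, split the sum defining $(Rv)_t$ into terms from earlier blocks and terms from the block of $t$. The former sum is unchanged if $v$ is replaced on each complete block by $\Pi_{ji}v$, and Hardy's inequality applies to the absolute values of this new sequence. The latter has at most $\ell_j$ terms and is divided by at least $j\ell_j$. Its squares, summed over a block, are therefore at most $j^{-2}$ times the sum of the $v_s^2$ over that block. This proves (4.2).

Since $T_{j+1}\ge2T_j$, we have $\sum_{j:T_j<T}\min(T,T_{j+1})\le3T$. So if $a_t\ge0$ and $\sum_{T_j<t\le n}a_t\le n\varepsilon_j$ throughout the $j$-th epoch, for all large $j$, then
$$\limsup T^{-1}\sum_1^Ta_t\le3\limsup\varepsilon_j.\tag{4.3}$$
In particular, for a stationary square-integrable $v$, the ergodic theorem and (4.1) give
$$E\limsup\|Rv\|_T^2\le12Ev_1^2.\tag{4.4}$$

Consider the signal. For a step function $g$ and large $j$, we have $(Rg(Z))_t=g(Z_t)$ at all but $j\ell_jN_j\le T_j/j$ times of the $j$-th epoch. By (4.3), $\|Rg(Z)-g(Z)\|_T\to0$. Apply (4.4) to $v=(m-g)(Z)$ and let $g\to m$ in $L_2(\mu)$. We obtain $\|Rm(Z)-m(Z)\|_T\to0$ almost surely.

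Consider next the errors, and put $\Lambda_j=\Lambda(\ell_j,k_j)$. Split their covariance matrix into the parts due to $\Lambda_j$ and to its complement. Since $\Pi_{ji}$ is independent of $U$, Lemma 2.1 gives
$$E|\Pi_{ji}U|^2\le\ell_j\{\sigma(\Lambda_j)+14\gamma(0)j^{-2}\}.\tag{4.5}$$
Under A2.2, $\sigma(\Lambda_j)\to0$. Taking expectations in (4.2) and using (4.3) yields $E\|RU\|_T^2\to0$.

Under A2.3 the set $\limsup\Lambda_j$ is $\omega$-null. Hence the sets $\Omega_r=\bigcup_{j\ge r}(\Lambda_j\cup-\Lambda_j)$ satisfy $\sigma(\Omega_r)\to0$. As in [14], we split $\sigma$ into a regular part and a small part. The spectral representation gives $U=U'+U''$, where $U''$ carries the frequencies in $\Omega_r$. Both components are mean square limits of linear filters of $U$, so they are strictly stationary and independent of $Z$.

For $j\ge r$, (4.5) holds for $U'$ without the term $\sigma(\Lambda_j)$. The variables $|\Pi_{ji}U'|^2$ are stationary in $i$, so the maximal ergodic theorem gives
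$$P\Big\{\sup_{B\ge1}(B\ell_j)^{-1}\sum_{i\le B}|\Pi_{ji}U'|^2>\varepsilon\Big\}\le\frac{14\gamma(0)}{\varepsilon j^2}.$$
The Borel–Cantelli lemma, (4.2) and (4.3) show that $\|RU'\|_T\to0$ almost surely. Then (4.4) gives $E\limsup\|RU\|_T^2\le12\sigma(\Omega_r)$, and we let $r\to\infty$.

For (I), take $n=T$ and $\hat y=RY$ in Lemma 4.1. ∎

**THEOREM 4.2.** *There is an estimator that is strongly consistent in sense* (I) *for all weakly mixing regressors and all ergodic errors of finite variance satisfying* A1.1.

PROOF. Redefine $n_j$ as the least $n>n_{j-1}$ such that, for every visited cell of $\mathcal P_j$, equal weights on the visits make the left side of (3.1) at most $2^{-j}/N_j$. As in Theorem 3.2, it is finite almost surely. For $n_j\le T<n_{j+1}$, take $n=n_j$ and let $\hat y$ consist of the cell means of $Y_1,\dots,Y_n$.

Given $Z$, the largest difference between a cell mean of $U$ and the overall mean has mean square at most $4^{-j}\gamma(0)$. So the cell means of $U$ tend to zero uniformly, almost surely. The cell means of $m(Z)$ are a least squares fit, so for any step function $g$ their error is eventually at most $\|(m-g)(Z)\|_n$. Hence Lemma 4.1 applies. ∎

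## 5. Necessary and sufficient conditions

**THEOREM 5.1.** *Let* A2.4 *hold. Then* A2.1 *and* A2.2 *are equivalent. In each of the senses* (P), (F) *and* (I), *they are necessary and sufficient for the existence of a weakly consistent estimator over $\mathcal C$.*

**THEOREM 5.2.** *Let* A2.4 *hold. In each of the senses* (F) *and* (I), A2.3 *is necessary and sufficient for the existence of a strongly consistent estimator over $\mathcal C$. It is also necessary in sense* (P).

A consistent estimator must eventually accept a cycle shared by $Y$ and $Z$ as signal. A compactness argument bounds how long it can wait. Errors whose spectrum has sufficiently narrow peaks imitate such a cycle for longer than that. Building a process against a given estimator is the method of [1]. Here the two series must also be independent, and the error spectrum is prescribed.

Fix an estimator that is weakly consistent, in one of the three senses, for all ergodic regressors when the errors are independent $N(0,1)$ variables $\xi_t$. According to the sense, put
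$$\Delta_T=|\hat m_T(0)|,\qquad\Big\{T^{-1}\sum_1^T\hat m_{t-1}(Z_t)^2\Big\}^{1/2},\qquad\text{or}\qquad\Big\{\int_{[0,1]^q}\hat m_T^2\Big\}^{1/2}.$$

A *wave* with frequency $\theta\in S^d$ is a sequence $s_t=F(t\theta)$, with $F$ continuous on $S^d$, of one of two kinds:

(a) $F$ is random, its law is invariant under translation, and $P(|F(0)|\le1/4)\le1/5$;

(b) $F$ is nonrandom, $\theta$ is rational, and $|s_t|=1$ for all $t$.

A *plan* is a finite or infinite sequence $(\theta_1,\theta_2,\dots)$ of frequency vectors of any finite dimensions. Its initial segment of length $k$ is written $\vartheta_k$.

**LEMMA 5.1.** *Assign to each finite plan finitely many waves whose frequency is its last vector. Then there are positive integers $T(\vartheta)$, strictly increasing as $\vartheta$ is extended, with the following property. For every infinite plan there are a random element $H$ and a process $Z$ such that:*

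(i) *given $H$, the process $Z$ is stationary and mixing, and $Z_1$ is uniform on $[0,1]^q$;*

(ii) *if $s$ is a wave assigned to $\vartheta_k$ and $Y_t=s_t+\xi_t$, with $(H,Z)$, $s$ and $\xi$ independent, then $P(\Delta_{T(\vartheta_k)}>1/8)\ge3/5$.*

PROOF. We may take $q=1$, since independent uniform coordinates can be appended. Partition the positive integers into infinite sets $D_1,D_2,\dots$. Stage $k$ supplies the binary digits of $Z_t$ in the positions $D_k$, and different stages are independent. We define $T(\vartheta)$ recursively, starting from $T(\vartheta_0)=1$.

*The clock.* Let $G_k$ be the closed subgroup generated by $\theta_k$. The *exact clock* is $x_t=x_0+t\theta_k$, where $x_0$ has the Haar distribution on $G_k$. It is stationary and ergodic. Once $T(\vartheta_k)$ is known we also define the stationary *restarted clock*. It moves in the same way, except that at each step it is redrawn from the Haar distribution with probability $1/\{20T(\vartheta_k)\}$. It is mixing.

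Choose a Borel map $\kappa_k:[0,1]\to G_k$ that carries Lebesgue measure to Haar measure and satisfies $\kappa_k(v)\to0=\kappa_k(0)$ as $v\to0$. It suffices to map successive intervals approaching $0$ to successive shells approaching the identity. Given the clock, draw $V_t$, independently over $t$, from the conditional law of a uniform variable $v$ given $\kappa_k(v)=x_t$. Then $V_t$ is uniform and $x_t=\kappa_k(V_t)$.

*The digits.* We conceal the clock with a one-time pad. Choose a positive integer $c_k$ such that
$$T(\vartheta_{k-1})^22^{-c_k}\le2^{-k}/20.$$
For $j\ge1$ let $H_{kj}$ map $\{0,1\}^{c_k+j}$ to $\{0,1\}$. Its value at the zero string is $0$, and its other values are independent fair bits. The key $H$ is the collection of these maps.

Draw independent uniform strings $a_{tkj}\in\{0,1\}^{c_k+j}$. For $j=1,2,\dots$ in turn, write into the positions $D_k$ the string $a_{tkj}$ followed by the bit
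$$H_{kj}(a_{tkj})+(j\text{-th binary digit of }V_t)\pmod2.$$
For each key and each $t$, the digits so written are independent fair bits. Moreover $x_t=X_k(Z_t)$ for a Borel map $X_k$ into $G_k$ that depends on the key. Since $H_{kj}(0)=0$, we have $X_k(z)\to0=X_k(0)$ as $z\downarrow0$. Put $X_k=0$ outside $[0,1)$.

*Choice of $T(\vartheta_k)$.* Form a provisional process $Z^k$ with restarted clocks at stages before $k$, the exact clock at stage $k$, and independent fair bits in all other positions. Given the key, its marginal is uniform. It is ergodic, being a factor of the product of an ergodic and a mixing process.

Let $Y=s+\xi$, with $s$ an assigned wave. Then
$$Y_t=m(Z^k_t)+\xi_t,\qquad m=\tilde F\circ X_k,\qquad\tilde F=F(\cdot-x_0),$$
and $m$ is bounded and continuous at $0$.

In case (a), $\tilde F$ has the law of $F$ and is independent of $(H,Z^k)$. Given $H$ and $\tilde F$, the data therefore follow a model for which the estimator is consistent. Thus $\Delta_T$ converges in probability to $|m(0)|$ in sense (P), and to $\|m\|$ in the other senses. The first limit exceeds $1/8$ with probability at least $4/5$. If $\|m\|\le1/8$, then $|\tilde F|\le1/4$ on at least three quarters of $G_k$. By Markov's inequality this has probability at most $4/15$.

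In case (b), $x_0$ has finitely many values. On the event $x_0=x$ the data agree with those of the model with $m=F(X_k(\cdot)-x)$, for which $|m|=1$. So $\Delta_T\to1$ in probability.

In both cases $\liminf P(\Delta_T>1/8)\ge11/15$. Choose $T(\vartheta_k)>T(\vartheta_{k-1})$ so that this probability is at least $7/10$ for all the assigned waves.

*The final process.* Let $Z$ use restarted clocks at every stage. Given the key it is a factor of a product of mixing processes, so (i) holds.

Put $T=T(\vartheta_k)$. Clock $k$ restarts by time $T$ with probability at most $1/20$. The probability that, for some $l>k$ and some $j$, the strings $a_{1lj},\dots,a_{Tlj}$ fail to be distinct and nonzero is at most
$$\sum_{l>k}\sum_{j\ge1}T^22^{-c_l-j}\le1/20.$$
When they are distinct and nonzero, averaging over the key makes the padded bits of these stages fair and independent of everything else. Hence the laws of $(Z_1,\dots,Z_T)$ and $(Z^k_1,\dots,Z^k_T)$ are within $1/10$ in total variation. This gives (ii). ∎

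The lemma survives a small change in the wave. The laws $N(u,I)$ and $N(v,I)$ are within $|u-v|/\sqrt{2\pi}$ in total variation. Hence, if $(s,s')$ is independent of $(H,Z,\xi)$ and $Y=s'+\xi$, then
$$E\sum_{t\le T(\vartheta_k)}(s_t-s'_t)^2\le\frac1{16}\quad\text{implies}\quad P(\Delta_{T(\vartheta_k)}>1/8)\ge\frac12.\tag{5.1}$$
We write $\rho(\vartheta)=T(\vartheta)^{-3/2}/60$.

PROOF OF THEOREMS 5.1 AND 5.2. Sufficiency is given by Lemma 2.2 and Theorems 3.1 and 4.1. We show that weak consistency in any sense implies A2.2, and that strong consistency in any sense implies A2.3. The implication from A2.1 to A2.2 then follows through Theorem 3.1.

Since $\lambda\in\mathcal C$, Lemma 5.1 applies. Use plans with $\theta_k=(\theta_{k1},\dots,\theta_{kk})\in S^k$. Assign to $\vartheta_k$ the $k$ waves $\cos2\pi(t\theta_{ki}+\psi)$, where $\psi$ is uniform on $S$. These are of kind (a).

Define finite sets $\Theta_k$ of plans, starting from the empty plan. For each $\vartheta\in\Theta_{k-1}$, the open cubes with centre $\theta\in S^k$ and half-width $\rho(\vartheta,\theta)$ cover the compact set $S^k$. Select a finite subcover, and put the corresponding extensions of $\vartheta$ in $\Theta_k$. Choose $r_k>0$, strictly decreasing to zero, with $r_k\le\min_{\Theta_k}\rho$. This sequence depends on the estimator alone.

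Take $\sigma\in\mathcal C$ with $\gamma(0)>0$. For each $k$ let $\Lambda_k$ be any union of at most $k$ arcs of length at most $r_k$. Apply the covering property to the midpoints of these arcs, for $k=1,2,\dots$ in turn. We get an infinite plan with $\vartheta_k\in\Theta_k$ such that every point of $\Lambda_k$ lies within $2\rho(\vartheta_k)$ of some $\theta_{ki}$. Take $Z$ from Lemma 5.1, and let $m=0$ and
$$U_t=A\cos2\pi(t\alpha+\psi)+\xi_t.$$
Here $A,\alpha,\psi,\xi$ and $(H,Z)$ are independent, $\alpha$ has law $\sigma/\gamma(0)$, and $A$ is chosen with $EA^2=2\gamma(0)$ and $P(A=1)=p>0$. These errors are strictly stationary, with spectral measure $\sigma+\lambda\in\mathcal C$.

Since $(4\pi/60)^2<1/16$, (5.1) gives
$$P(\Delta_{T(\vartheta_k)}>1/8\mid A=1,\alpha)\ge1/2\qquad\text{for }\alpha\in\Lambda_k.\tag{5.2}$$

If the estimator is weakly consistent, then $\Delta_T\to0$ in probability for each key, and hence unconditionally. By (5.2), $p\,\sigma(\Lambda_k)/\{2\gamma(0)\}\to0$. As the $\Lambda_k$ were arbitrary, A2.2 follows.

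If it is strongly consistent, then $\Delta_T\to0$ almost surely. But when $A=1$ and $\alpha$ lies in infinitely many $\Lambda_k$, (5.2) and Fatou's lemma show that $\Delta_T>1/8$ infinitely often with conditional probability at least $1/2$. Hence, for every choice of the $\Lambda_k$,
$$\sigma(\limsup\Lambda_k)=0.\tag{5.3}$$

Take a gauge with $\omega(r_{k+1})=1/k$. Any $\omega$-null set is covered by arcs $I_n$ of positive length with $\sum\omega(|I_n|)<1$, each of its points lying in infinitely many of them. All these arcs are shorter than $r_1$, and at most $k$ have length in $(r_{k+1},r_k]$. Let $\Lambda_k$ be the union of the latter. The null set lies in $\limsup\Lambda_k$, so (5.3) proves A2.3. ∎

## 6. Gaussian and mixing errors

The errors in the preceding proof need not be ergodic. For the two negative entries discussed in Section 1, we now show that they can be.

**THEOREM 6.1.** *Let an estimator be weakly consistent, in one of the three senses, for all ergodic regressors with independent $N(0,1)$ errors. Then in that sense, with $m=0$ and suitable mixing regressors uniform on $[0,1]^q$,*

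(i) *it fails to be weakly consistent for some ergodic Gaussian errors;*

(ii) *it fails to be strongly consistent for some mixing errors of finite variance.*

PROOF. (i) Use plans with $\theta_k\in S^{2^k}$. Assign the wave of kind (a) given by
$$F(x)=\sum_i(a_i\cos2\pi x_i+a_i'\sin2\pi x_i),$$
where the coefficients are independent $N(0,2^{-k})$ variables.

Choose the plan recursively, with distinct coordinates in $(0,1/2)$. Surround the coordinates of $\theta_k$ by disjoint closed arcs of radius at most $\rho(\vartheta_k)$, lying inside the arcs of the preceding stage. Choose two interior points of each arc to form $\theta_{k+1}$. The probability measure $\sigma_0$ that gives mass $2^{-k}$ to each arc of stage $k$ has no atoms.

Let $B,B'$ be independent Gaussian random measures with variance measure $\sigma_0$, and put
$$W_t=\int\cos(2\pi t\theta)\,dB+\int\sin(2\pi t\theta)\,dB'.$$
Replacing $\theta$ on each arc of stage $k$ by its centre produces the assigned wave $s$, and $E(W_t-s_t)^2\le\{2\pi t\rho(\vartheta_k)\}^2$. So (5.1) applies to $U=W+\xi$ for every $k$, and weak consistency fails for some key. Finally, $U$ is ergodic, because a stationary Gaussian process is ergodic when its spectral measure has no atoms [11].

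(ii) Use plans with $\theta_k=1/d_k$ for integers $d_k$, and assign all $\pm1$ sequences of period $d_k$. Put $L_k=T(\vartheta_k)$. We construct a mixing $\pm1$ process $W$, with mean zero, that almost surely agrees with an assigned wave on $[1,L_k]$ for infinitely many $k$. For $U=W+\xi$, Lemma 5.1 and Fatou's lemma, applied conditionally on $W$, then show that $\Delta_T>1/8$ infinitely often with probability at least $3/5$. The same must hold for some key.

Start with $d_1=2$. Given $d_k$, put $p_k=1/(k+3)$ and $M_k=2L_kd_k$. Mark each integer independently with probability $p_k/M_k$, independently for different $k$. Call a mark isolated if no other lies within distance $M_k$. Let $J_k$ consist of the points $u+d_k,u+2d_k,\dots,u+M_k$ for all isolated marks $u$. Define a random map of the integers by
$$\tau_k(0)=0,\qquad\tau_k(t)-\tau_k(t-1)=1-d_kI(t\in J_k).$$
Its increments are stationary and finitely dependent, and $P(t\in J_k)\le p_k/d_k$. Consequently $\tau_k(n)\to\infty$ almost surely, and for $n\ge1$,
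$$P\{\tau_k\text{ is not the identity on }[-n,n]\}\le n/d_k,\qquad P\{\tau_k(n)<n/2\}\le2p_k.\tag{6.1}$$
The second bound is Markov's inequality for $n-\tau_k(n)\ge0$.

Choose integers $Q_k$, strictly increasing, such that
$$P\{\tau_{j+1}\circ\dots\circ\tau_k(n)\le k\}\le1/k\qquad(0\le j<k,\ n\ge Q_k).\tag{6.2}$$
Then put $d_{k+1}=2^{k+1}\max(d_k,L_k,Q_k)$.

Let $W^0$ be a sequence of independent fair signs, independent of the marks, and put $W^k=W^{k-1}\circ\tau_k$. Each $W^k$ is stationary. By induction it is mixing, because the increments of $\tau_k$ near $0$ and near $n$ are independent for large $n$, and $\tau_k(n)\to\infty$. By (6.1), $W^k_t$ is eventually constant in $k$. The limit $W$ is stationary with mean zero.

If there is an isolated mark in $(-M_k/2,0]$, then $\tau_k$, and hence $W^k$, has period $d_k$ on $[1,L_k]$. These events are independent and have probabilities at least $p_k(1-2p_k)/2$, so infinitely many occur. By (6.1), $W=W^k$ on $[1,L_k]$ except with probability $2^{-k}$. This gives the required agreement with assigned waves.

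It remains to show that $W$ is mixing. Write $W=W^j\circ\chi_j$, where $\chi_j=\tau_{j+1}\circ\tau_{j+2}\circ\cdots$ has stationary increments and is independent of $W^j$. Suppose $k>j$ and $2Q_k\le n<2Q_{k+1}$. By (6.1), all $\tau_l$ with $l\ge k+2$ fix $n$ except with probability $2^{-k}$, and $\tau_{k+1}(n)\ge Q_k$ except with probability $2p_{k+1}$. Together with (6.2), this shows that $\chi_j(n)\to\infty$ in probability.

Fix $w$. Except with probability $2w\sum_{l>j}1/d_l$, the map $\chi_j$ acts as a translation on each of $[-w,w]$ and $[n-w,n+w]$. On that event the two corresponding segments of $W$ are the segments of $W^j$ centred at $0$ and $\chi_j(n)$. The latter are asymptotically independent as $n\to\infty$, since $W^j$ is mixing. Letting $j\to\infty$ completes the proof. ∎

Part (ii) and Theorem 4.1 imply that the class of spectra with $\gamma(n)\to0$ violates A2.3. This agrees with the theorem of Ivashev-Musatov [9] that, for any gauge, such a spectrum can be carried by a set of Hausdorff measure zero. Part (i) shows that the estimators of Theorems 3.2 and 4.2 cannot be extended to all ergodic regressors, even if the extension is required to work only under Gaussian white noise.
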